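# Optimal Fair Learning is Robust: A Proof by Coupling within Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Deshpande, Rajaraman & Sundaram (2025) proved that the accuracy of the randomized Fair Bayes Optimal Classifier (BOC) is locally Lipschitz in the data distribution. Their proof tracks the optimal classifier as probability mass moves. We prove their main theorem, for Demographic Parity, with one triangle inequality and one coupling, using nothing about the structure of the optimum. The proof replaces their distribution-dependent Lipschitz constant, which is always at least 3, by 3 itself, and no smaller universal constant is possible. It also covers approximate parity, multi-class prediction, and regression with bounded loss. A separate short argument gives their theorems for Equal Opportunity and Predictive Equality, with smaller constants.

## 1. Introduction

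Classifiers that make decisions about people are often required to treat demographic groups alike. Demographic Parity asks that all groups be accepted at the same rate, and Equal Opportunity asks this of their positively labelled members (Dwork et al., 2012; Hardt et al., 2016). Such constraints are checked on data that may be biased or corrupted, so it matters how much a small corruption can change the best accuracy they permit.

Without constraints, as in the malicious noise setting of Kearns & Li (1988), the answer is immediate. A shift of $\epsilon$ in total variation changes the accuracy of every classifier by at most $\epsilon$, and hence changes the optimum by at most $\epsilon$. With a fairness constraint, the shift also changes which classifiers are allowed. Konstantinov & Lampert (2022) showed that this can be very costly for proper learners, and Blum et al. (2024) showed that randomization reduces the cost.

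Agarwal et al. (2025) studied the best classifier $f^{\mathrm{DP}}_{\mathcal P}$ among all randomized classifiers that satisfy Demographic Parity on $\mathcal P$. For two groups $A,D$ and $TV(\mathcal P,\mathcal P')=\epsilon$, their main theorem states that

$$
\left|\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P'},\mathcal P')\right|
\le \epsilon\left(1+\sum_{z\in\{A,D\}}\frac{\max(\mathcal P(z),\mathcal P'(z))}{\min(\mathcal P(z),\mathcal P'(z))}\right). \tag{1}
$$

This paper gives a simpler proof of (1).

### 1.1. Overview of Our Results

Our main contribution is the proof in Section 3.2.

- Theorem 1 bounds the left side of (1) by $3\epsilon$. Each ratio in (1) is at least 1, so this proves (1) in full.

We also obtain the following.

- Claim 1 (Section 3.1) shows that the constant 3 cannot be lowered.
- Corollary 2 (Section 3.2) extends the bound to approximate parity, multi-class classification, and regression with bounded loss. Agarwal et al. (2025) list these settings as directions for further work.
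- Theorems 2 and 3 (Appendix B) strengthen their bounds for Equal Opportunity and Predictive Equality.

Section 2 fixes notation, Section 3 contains the proof, and Section 4 compares it with earlier arguments.

### 1.2. Intuition Behind our Results

Suppose $f$ is fair on $\mathcal P$, but the inputs now come from $\mathcal P'$. We hide the shift from $f$. Before passing it an input, we occasionally replace the input by another from the same group, so that within each group $f$ sees exactly the distribution it saw under $\mathcal P$. Its selection rates are then unchanged, and fairness holds automatically.

The cost is the probability of a replacement. Undoing the shift moves at most $\epsilon$ mass. Restoring the group proportions of $\mathcal P'$, which replacements within groups cannot alter, moves at most $\epsilon$ more. The third $\epsilon$ is the loss that occurs even without a fairness constraint.

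## 2. Problem Formulation

Let $\mathcal P,\mathcal P'$ be distributions of a triple $(X,Z,Y)\in\mathcal X\times\mathcal Z\times\{0,1\}$, consisting of features, a group, and a label. There may be any finite number of groups. Each has positive mass under both distributions, so that conditioning on it makes sense. We work with finite $\mathcal X$, the discrete setting of Agarwal et al. (2025), and remove this restriction in a remark in Section 3.2.

A randomized classifier $f:\mathcal X\times\mathcal Z\to[0,1]$ accepts the input $(x,z)$ with probability $f(x,z)$. Its accuracy is

$$\mathrm{Acc}(f,\mathcal P)=\mathbb E_{\mathcal P}\big[Yf+(1-Y)(1-f)\big].$$

**Definition 1** (Demographic Parity)**.** A classifier $f$ is *DP-fair* on $\mathcal P$ if its selection rate $\mathrm r_z(f,\mathcal P)=\mathbb E_{\mathcal P}[f\mid Z=z]$ does not depend on $z$.

**Definition 2** (Total Variation)**.** With $a_+=\max(a,0)$, the distance between distributions $p,q$ on the same set is

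$$TV(p,q)=\tfrac12\sum_u|p(u)-q(u)|=\sum_u(p(u)-q(u))_+.$$

By the first expression, $TV$ satisfies the triangle inequality and does not increase on passing to marginals. By the second, if $h$ takes values in $[0,1]$, or in any interval of length 1, then

$$\left|\mathbb E_{\mathcal P}[h]-\mathbb E_{\mathcal P'}[h]\right|\le TV(\mathcal P,\mathcal P'). \tag{2}$$

In particular, (2) applies to the accuracy of a fixed classifier.

### 2.1. Fair Bayes Optimal Classifier

The DP-fair classifiers on $\mathcal P$ form a compact set that contains the constant classifiers. A *DP-Fair BOC* $f^{\mathrm{DP}}_{\mathcal P}$ is any maximizer of $\mathrm{Acc}(\cdot,\mathcal P)$ over this set. We need no further description of it.

## 3. Robustness to Adversarial Distribution Shift

### 3.1. A Limit on the Robustness of the Fair BOC

We first record the best constant one can hope for. The example, given in Appendix A, plays no part in the proof of the main theorem.

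**Claim 1** (Lower Bound on the Lipschitz Constant)**.** *For every $0<\epsilon<1/4$, there are two-group distributions $\mathcal P,\mathcal P'$ with $TV(\mathcal P,\mathcal P')=\epsilon$ and*

$$\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P'},\mathcal P')\ge(3-8\sqrt\epsilon)\,\epsilon.$$

### 3.2. Robustness of the Randomized Fair BOC

Lemma 1 constructs the replacement rule of Section 1.2, and Theorem 1 places it in front of a fair classifier.

**Lemma 1** (Coupling within Groups)**.** *If $TV(\mathcal P,\mathcal P')=\epsilon$, there is a randomized map $T:\mathcal X\times\mathcal Z\to\mathcal X$ with the following properties when $(X,Z)$ is drawn from $\mathcal P'$.*

1. *Given $Z=z$, the distribution of $T(X,Z)$ is $\mathcal P(x\mid z)$.*
2. *$\Pr[T(X,Z)\ne X]\le2\epsilon$.*

*Proof.* Let $p,p'$ be the marginals of $\mathcal P,\mathcal P'$ on $\mathcal X\times\mathcal Z$, and put $q(x,z)=\mathcal P'(z)\,\mathcal P(x\mid z)$. Then $TV(p,q)=\frac12\sum_z|\mathcal P(z)-\mathcal P'(z)|\le\epsilon$, so

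$$TV(p',q)\le TV(p',p)+TV(p,q)\le2\epsilon.$$

Since $p'$ and $q$ give each group the same mass, the surplus $(p'-q)_+$ and the deficit $(q-p')_+$ have equal totals within each group. At every point, let $T$ leave mass $\min(p',q)$ in place and send the surplus to points of the same group, in proportion to their deficits. Every point ends with mass $\min(p',q)+(q-p')_+=q$, which gives property 1. The mass moved is $TV(p',q)$, which gives property 2. □

**Theorem 1** (Robustness of DP-Fair BOC)**.** *If $TV(\mathcal P,\mathcal P')=\epsilon$, then*

$$\left|\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P'},\mathcal P')\right|\le3\epsilon.$$

*In particular, (1) holds.*

*Proof.* Let $f=f^{\mathrm{DP}}_{\mathcal P}$, and let $g$ apply $T$ and then $f$, so that $g(x,z)=\mathbb E_T[f(T(x,z),z)]$. By property 1, $\mathrm r_z(g,\mathcal P')=\mathrm r_z(f,\mathcal P)$ for every $z$, so $g$ is DP-fair on $\mathcal P'$. Also, $g$ acts as $f$ unless $T$ moves the input. Property 2 and then (2) give

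$$\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P'},\mathcal P')\ \ge\ \mathrm{Acc}(g,\mathcal P')\ \ge\ \mathrm{Acc}(f,\mathcal P')-2\epsilon\ \ge\ \mathrm{Acc}(f,\mathcal P)-3\epsilon.$$

Exchanging $\mathcal P$ and $\mathcal P'$ gives the other direction. □

It follows that optimizing on corrupted data changes the accuracy on clean data very little. This recovers the stability corollary of Agarwal et al. (2025), whose constant is at least 4.

**Corollary 1** (Stability of DP-Fair BOC)**.** *If $TV(\mathcal P,\mathcal P')=\epsilon$, then $\left|\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{DP}}_{\mathcal P'},\mathcal P)\right|\le4\epsilon$.*

*Proof.* Combine Theorem 1 with (2) for the fixed classifier $f^{\mathrm{DP}}_{\mathcal P'}$. □

The map $T$ does not depend on the classifier, the loss, or the constraint, so the same proof gives more.

**Corollary 2** (General Predictions and Approximate Parity)**.** *Allow arbitrary label and prediction spaces, and any loss with values in $[0,1]$. Call a randomized predictor fair if the distributions of its prediction given $Z=z$, for $z\in\mathcal Z$, jointly satisfy some fixed condition, such as being within a given distance of one another. Suppose some predictor is fair on $\mathcal P$. Then the infimum of the expected loss over fair predictors differs between $\mathcal P$ and $\mathcal P'$ by at most $3\,TV(\mathcal P,\mathcal P')$.*

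*Proof.* Let $\epsilon=TV(\mathcal P,\mathcal P')$ and let $f$ be fair on $\mathcal P$. Applying $T$ and then $f$ reproduces on $\mathcal P'$ the group-wise prediction distributions of $f$ on $\mathcal P$, so this predictor is fair on $\mathcal P'$. By property 2 and (2), its loss on $\mathcal P'$ exceeds that of $f$ on $\mathcal P$ by at most $2\epsilon+\epsilon$. Take the infimum over $f$, and then exchange the distributions. □

*Remark.* For a general measurable space $\mathcal X$, read $p(\cdot,z)$, $p'(\cdot,z)$ and $q(\cdot,z)$ as densities with respect to the sum of the two $\mathcal X$-marginals. The map $T$ keeps $x$ with probability $\min(1,q/p')$, taken to be 1 where $p'=0$. Otherwise it samples from the normalized density $(q-p')_+(\cdot,z)$. The proofs are unchanged, with integrals for sums and suprema for maxima.

## 4. Comparison with Previous Work

Agarwal et al. (2025) prove (1) from the characterization of the Fair BOC as a mass-threshold rule on cells sorted by score (Agarwal & Deshpande, 2022). They decompose the shift into two-point transfers along which the group masses are monotone. They subdivide each transfer at the times when two cells change order or a merged cell reaches the threshold. Between these times they bound the drift in unfairness, the motion of the threshold, and the score of the split cell. Our proof uses none of these steps. Their structural analysis also shows that the optimum is nearly deterministic, which we do not reprove. Our $g$ may randomize on many points, but it serves only as a witness for the optimal accuracy.

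The closest earlier argument is that of Blum et al. (2024), to whom we owe the plan of turning a classifier that is fair on one distribution into a similar one that is fair on the other. For malicious noise of rate $\alpha$, they first bound the drift of each group's selection rate by $\alpha/((1-\alpha)\mathcal P(z)+\alpha)$. They then restore parity by choosing, for each group, a probability of overriding the prediction and a bias for the coin that replaces it. Finally they bound the mass of changed predictions, obtaining a loss of $O(\alpha)$. They do not state (1), but an adaptation of their argument is the simplest earlier route to it that we know. Correcting the inputs instead of the outputs removes both the drift estimate and the choice of parameters. We never compute how far, or in which direction, a selection rate has moved, and one map $T$ serves all classifiers. This is why Corollary 2 needs no new work.

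The surplus-to-deficit rule in Lemma 1 is the classical maximal coupling (Lindvall, 1992). Transporting inputs is also an established idea, both between groups to obtain fairness (Dwork et al., 2012; Feldman et al., 2015; del Barrio et al., 2018) and between domains (Courty et al., 2017). Perturbations that change only the group proportions, as in the passage from $p$ to $q$, appear in Taturyan et al. (2026). What we add is the observation that coupling $p'$ to $q$ proves the robustness theorem with the optimal constant.

Other sensitivity results concern different quantities. Chen et al. (2022) bound the unfairness of a fixed predictor after a shift. Xian et al. (2023) express the optimal error under Demographic Parity as a Wasserstein barycenter problem. They and Chen et al. (2024) bound the effect of inaccurate conditional probability estimates on post-processing.

## 5. Conclusion

Demographic Parity depends only on the distribution of predictions within each group, and a shift of size $\epsilon$ can be hidden from these distributions by replacing at most a $2\epsilon$ fraction of the inputs. This accounts for the robustness of the DP-Fair BOC and gives the best universal constant. We have not determined the best constants for Equal Opportunity and Predictive Equality. Our construction also reads the group attribute, so classifiers that are denied this attribute need a different argument.

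## Impact Statement

This work is theoretical. The classifiers built here, which replace a person's features or withdraw acceptances at random, are devices for bounding an optimal value. We do not propose them for deployment.

## A. Missing Results from Section 3

### A.1. Proof of Claim 1

*Proof.* Let $\delta=\sqrt\epsilon<1/2$ and $s=\epsilon/(\delta+\epsilon)=\delta/(1+\delta)$. Each entry below gives the mass of an input, followed by its conditional probability of having label 1.

| | $(x_1,A)$ | $(x_2,A)$ | $(x_1,D)$ | $(x_2,D)$ |
|---|---|---|---|---|
| $\mathcal P$ | $(\frac12-\delta,\ 1)$ | $(\delta,\ 0)$ | $(\frac12-\delta,\ s)$ | $(\delta,\ 0)$ |
| $\mathcal P'$ | $(\frac12-\delta,\ 1)$ | $(\delta-\epsilon,\ 0)$ | $(\frac12-\delta,\ s)$ | $(\delta+\epsilon,\ s)$ |

The shift moves mass $\epsilon$ from $(x_2,A,0)$ to $(x_2,D,1)$, so $TV(\mathcal P,\mathcal P')=\epsilon$.

On $\mathcal P$, accepting exactly $x_1$ in both groups is DP-fair and has error $(\frac12-\delta)(1-s)$.

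On $\mathcal P'$, a fraction $r_0=(1-2\delta)/(1-2\epsilon)$ of group $A$ has label 1, and in group $D$ the label is independent of the features. A classifier with selection rate $r$ in both groups therefore has error at least

$$(\tfrac12-\epsilon)\,|r-r_0|+(\tfrac12+\epsilon)\big(s+(1-2s)r\big).$$

Since $2\epsilon\le\delta$, we have $0\le1-2s=\frac{1-\delta}{1+\delta}\le\frac{1-2\epsilon}{1+2\epsilon}$. The slope of the second term thus lies in $[0,\frac12-\epsilon]$, and the sum is smallest at $r=r_0$.

Using $(\frac12+\epsilon)r_0=\frac12-\delta+2\epsilon r_0$ and $(\delta+\epsilon)s=\epsilon$, the optimal fair error on $\mathcal P'$ exceeds that on $\mathcal P$ by at least

$$(\tfrac12+\epsilon)\big(s+(1-2s)r_0\big)-(\tfrac12-\delta)(1-s)=\epsilon+2\epsilon\,r_0(1-2s).$$

Both $r_0$ and $1-2s$ are at least $1-2\delta>0$, so this is at least $\epsilon+2\epsilon(1-4\delta)=(3-8\sqrt\epsilon)\,\epsilon$. □

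## B. Equal Opportunity and Predictive Equality

These notions condition on the label, which the map $T$ cannot see. Here we instead lower every group's true positive rate to the smallest one. This is a randomized post-processing of the kind used by Hardt et al. (2016) and Blum et al. (2024).

**Definition 3** (Equal Opportunity, Predictive Equality)**.** A classifier $f$ is *EO-fair* on $\mathcal P$ if its true positive rate $\mathbb E_{\mathcal P}[f\mid Z=z,Y=1]$ does not depend on $z$. It is *PE-fair* if its false positive rate $\mathbb E_{\mathcal P}[f\mid Z=z,Y=0]$ does not depend on $z$. We write $f^{\mathrm{EO}}_{\mathcal P}$ and $f^{\mathrm{PE}}_{\mathcal P}$ for the most accurate such classifiers.

In each case the conditioning events are assumed to have positive mass under both distributions. Write $\mathcal P(y)$ for the mass of $\{Y=y\}$ and $\mathcal P(z,y)$ for that of $\{Z=z,Y=y\}$. Define

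$$\kappa_y=\max_z\,\max\left(\frac{\mathcal P(y)}{\mathcal P(z,y)},\frac{\mathcal P'(y)}{\mathcal P'(z,y)}\right),\qquad K_y=\sum_z\frac{\max(\mathcal P(y),\mathcal P'(y))}{\min(\mathcal P(z,y),\mathcal P'(z,y))}.$$

Agarwal et al. (2025) prove the bounds $\epsilon(1+2K_1)$ for Equal Opportunity and $\epsilon(1+2K_0)$ for Predictive Equality. Since $\kappa_y\le K_y$, the theorems below imply both.

### B.1. Equal Opportunity

**Theorem 2** (Robustness of EO-Fair BOC)**.** *If $TV(\mathcal P,\mathcal P')=\epsilon$, then*

$$\left|\mathrm{Acc}(f^{\mathrm{EO}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{EO}}_{\mathcal P'},\mathcal P')\right|\le\epsilon(1+\kappa_1).$$

*Proof.* Let $f=f^{\mathrm{EO}}_{\mathcal P}$, with common true positive rate $t$ on $\mathcal P$. Let $t_z$ be its true positive rate in group $z$ on $\mathcal P'$, and let $t_w$ be the smallest of these. The function $(t-f)\,\mathbf 1[Z=w,Y=1]$ takes values in $[t-1,t]$ and has mean zero under $\mathcal P$. By (2),

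$$\mathcal P'(w,1)\,(t-t_w)\le\epsilon,\qquad\text{so}\qquad\mathcal P'(1)\,(t-t_w)\le\kappa_1\epsilon.$$

Put $g(x,z)=f(x,z)\,t_w/t_z$, reading $0/0$ as 1. Then $0\le g\le f$. On $\mathcal P'$, the classifier $g$ has true positive rate $t_w$ in every group, so it is EO-fair. Applying (2) to the $[0,1]$-valued function $(1-Y)(1-f)+tY$,

$$
\begin{aligned}
\mathrm{Acc}(g,\mathcal P')&=\mathbb E_{\mathcal P'}[(1-Y)(1-g)]+t_w\,\mathcal P'(1)\\
&\ge\mathbb E_{\mathcal P'}[(1-Y)(1-f)+tY]-\kappa_1\epsilon\\
&\ge\mathbb E_{\mathcal P}[(1-Y)(1-f)+tY]-\epsilon-\kappa_1\epsilon\\
&=\mathrm{Acc}(f,\mathcal P)-\epsilon(1+\kappa_1).
\end{aligned}
$$

Exchanging $\mathcal P$ and $\mathcal P'$ gives the other direction. □

### B.2. Predictive Equality

**Theorem 3** (Robustness of PE-Fair BOC)**.** *If $TV(\mathcal P,\mathcal P')=\epsilon$, then*

$$\left|\mathrm{Acc}(f^{\mathrm{PE}}_{\mathcal P},\mathcal P)-\mathrm{Acc}(f^{\mathrm{PE}}_{\mathcal P'},\mathcal P')\right|\le\epsilon(1+\kappa_0).$$

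*Proof.* Replacing $Y$ by $1-Y$ and every classifier $f$ by $1-f$ preserves accuracy and total variation. It turns Predictive Equality into Equal Opportunity and $\kappa_0$ into $\kappa_1$. Apply Theorem 2. □

As in Corollary 1, evaluating both optimal classifiers on $\mathcal P$ costs one further $\epsilon$. This gives stability bounds of $\epsilon(2+\kappa_y)$, which imply the bounds $2\epsilon(1+K_y)$ of Agarwal et al. (2025).
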